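# The worst case error of source localization by the narrow box principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The narrow box principle of Griesmaier and Sylvester locates a time-harmonic source in the plane by choosing the origin that minimizes (for $q<2$) or maximizes (for $q>2$) the $\ell^q$ norm of the Fourier coefficients of its far field. We determine how far this point can be from the source. We consider sources that are supported in a ball of radius $r$, satisfy a mild power bound, and have directivity at most $D$. Here $\kappa$ is the wave number, $R=\kappa r$ is large, and $D_0\le D\le R$ with $D_0>1$ fixed. For exact data, $\kappa$ times the largest possible error has order $(RD)^{3/2}$ if $1\le q<3$, $q\ne2$, order $(RD)^{3/2}\log(2R/D)$ if $q=3$, and order $R^3(D/R)^{q/(q-1)}$ if $3<q<\infty$. For $q=\infty$ we obtain $R^2D$ up to a factor $\log(2R/D)$. Thus even an almost omnidirectional source can be missed by arbitrarily many times its diameter. The upper bounds follow from a weak type $\ell^3$ uncertainty principle for far field translation. We also show that minimizing the number of low order modes that carry half of the power gives the error $O(rD)$, which is optimal at any fixed positive noise level up to ten percent.

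Mathematics subject classifications (MSC2020): 35R30, (35J05, 42A16)

Keywords: Inverse source problem, Helmholtz equation, narrow box principle, directivity, uncertainty principle

Short title: The error of the narrow box principle

## 1 Introduction

The algorithms for far field splitting in [4, 5, 6] need an approximate position for each source component. Griesmaier and Sylvester [5] proposed to extract this position from the far field itself. A source of radius $r$ around the origin radiates a far field with about $2\kappa r$ significant Fourier coefficients. Moving the origin preserves the $\ell^2$ norm of the coefficients, but it typically spreads them over more indices. One therefore looks for the origin at which their $\ell^q$ norm is smallest, for some $q<2$, or largest, for some $q>2$. This *narrow box principle* supplies the new centers in each step of the reweighting scheme in [5].

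It is shown in [5, Thm. 5.1] that the box is narrow when the origin is at the source. The method relies on the converse statement, that an origin with a narrow box is near the source, and in [5] this is supported by numerical experiments. We ask whether the converse holds, and whether the choice of $q$ matters.

The strongest bound that we can read off from the literature comes from the later uncertainty principle in [6, Lemma 4.5]. With $R=\kappa r$, it implies that $\kappa$ times the error is $O(R^3)$ for every $q$ (see Section 2). Other ways of optimizing the center of a multipole expansion have been developed in acoustics [1], antenna theory [3], and optics [8]. We are not aware of earlier lower bounds for the error of the narrow box principle, or of error bounds that distinguish between the exponents $q$.

The answer depends on the directivity $D$, the ratio of the peak intensity of the far field to its mean intensity. For sources that obey a mild power bound, and for large $R$, we find the order of the worst case error for every finite $q\neq2$, uniformly for $D_0\le D\le R$ with any fixed $D_0>1$. The order $R^3$ is attained by narrow beams. For bounded directivity the order is $R^{3/2}$ as long as $q<3$. It gains a logarithm at $q=3$, and it is $R^{2-1/(q-1)}$ for $3<q<\infty$. In particular, the $\ell^1$ and $\ell^4$ criteria compared in [5, Example 5.3] have the orders $R^{3/2}$ and $R^{5/3}$. Both are much larger than the size $R$ of the source. For $q=\infty$ our upper and lower bounds differ by a logarithm.

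The principle fails because an $\ell^q$ norm counts the significant coefficients but ignores their indices. We construct far fields that agree, on each of many angular sectors, with a single multipole placed at a distant point. The order of the multipole jumps from sector to sector, in a way reminiscent of a Fresnel lens, so that the whole pattern can be radiated from a small ball. The use of piecewise linear phases to obtain small $\ell^1$ norms is classical (see, e.g., [7]). The main work is to rule out all competing origins near the source at once, without losing a logarithm.

The remaining sections are arranged as follows. Section 2 introduces the class of sources and the narrow box centers. In Section 3 we establish the uncertainty principle, and in Section 4 we derive the upper bounds from it. The lower bounds are proved in Section 5, together with a consequence for unweighted basis pursuit. In Section 6 we show that the error is only $O(r)$ for most Gaussian random far fields when $q$ is finite, and we analyze a criterion with optimal worst case error.

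## 2 Far field patterns and their narrow box centers

A compactly supported source $f\in L^2(\mathbb R^2)$ generates an outgoing solution of $-\Delta u-\kappa^2u=f$ with far field pattern

$$u^\infty(\hat x)=\int_{\mathbb R^2}e^{-i\kappa\hat x\cdot y}f(y)\,dy,\qquad \hat x=(\cos t,\sin t).$$

We regard functions $g$ on the circle as periodic functions of $t$. The norms $\|g\|_p$ and the inner product are taken with respect to $dt/2\pi$, and $\widehat g$ is the sequence of Fourier coefficients of $g$. By the Jacobi–Anger expansion, the coefficients $a=(a_n)_{n\in\mathbb Z}$ of $u^\infty$ are

$$a_n=(-i)^n\int_{\mathbb R^2}e^{-in\varphi_y}J_n(\kappa|y|)f(y)\,dy,\tag{2.1}$$

where $\varphi_y$ is the polar angle of $y$.

Moving the origin to $y$ is described by the unitary operators $M_yg:=e^{i\kappa\hat x\cdot y}g$ and $T_y\widehat g:=\widehat{M_yg}$. The operator $T_y$ is a convolution with a sequence of moduli $|J_n(\kappa|y|)|$. Landau's bound for Bessel functions [10] therefore gives

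$$\|T_yb\|_{\ell^\infty}\le(\kappa|y|)^{-1/3}\|b\|_{\ell^1}\tag{2.2}$$

(see [6, Lemma 4.5]).

For $q\in[1,\infty]\setminus\{2\}$ we define the *width* of a nonzero sequence $b\in\ell^1$ by

$$W_q(b):=\Big(\frac{\|b\|_{\ell^q}}{\|b\|_{\ell^2}}\Big)^{\frac{2q}{2-q}},\qquad W_\infty(b):=\frac{\|b\|_{\ell^2}^2}{\|b\|_{\ell^\infty}^2}.$$

A sequence with $n$ nonzero entries of equal modulus has width $n$. The number $\log W_q(b)$ is the Rényi entropy of order $q/2$ of the distribution $|b_n|^2/\|b\|_{\ell^2}^2$. By Jensen's inequality,

$$W_p(b)\le W_q(b)\qquad\text{for }q\le p.\tag{2.3}$$

We call any global minimizer of $y\mapsto W_q(T_ya)$ a *$q$-center* of $u^\infty$. This covers both criteria in [5, (5.13)]. Restricted search regions are discussed in Remark 5.4. The *directivity* of $u^\infty$ is

$$\mathcal D(u^\infty):=\|u^\infty\|_\infty^2/\|u^\infty\|_2^2\ \ge1.$$

The far fields radiated from any given ball are dense in $L^2(S^1)$, so a restriction on the power of the source is needed. We use a generous one. Let $R:=\kappa r\ge1$. We say that $u^\infty\ne0$ is *admissible for $B_r(z)$* if it is radiated by some $f\in L^2(B_r(z))$ with

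$$\|f\|_{L^2(B_r(z))}\le\kappa e^R\|u^\infty\|_2.\tag{2.4}$$

The corresponding assumption in [5, Sect. 2] has a fixed constant in place of $e^R$.

All these notions are compatible with translations and dilations, and so **we take $\kappa=1$ and $z=0$ in all proofs**. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend at most on $q$ and on the number $D_0$ in Section 5.

**Lemma 2.1.** *(a) If $u^\infty$ is admissible for $B_r(0)$, then*

$$\sum_{|n|>N}|a_n|\le6e^{-N/2}\|a\|_{\ell^2}\quad\text{for }N\ge4R,\qquad \mathcal D(u^\infty)\le W_1(a)\le16R.\tag{2.5}$$

*(b) If $R$ is sufficiently large, then every trigonometric polynomial $u^\infty\ne0$ of degree at most $R/2$ is admissible for $B_r(0)$. In this case (2.4) even holds with $R^{-1/2}$ in place of $e^R$.*

*Proof.* For $|n|\ge4R$ and $0\le s\le R$ we have $|J_n(s)|\le(eR/(2|n|))^{|n|}\le e^{-|n|}$. Hence (2.1) and (2.4) give $|a_n|\le\sqrt\pi\,Re^{R-|n|}\|a\|_{\ell^2}$, and summation yields the first inequality in (2.5). Taking $N=4R$ and applying the Cauchy–Schwarz inequality to the remaining coefficients, we find that $\|u^\infty\|_\infty\le\|a\|_{\ell^1}\le4\sqrt R\,\|a\|_{\ell^2}$. This proves (a).

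Lommel's integral and Debye's asymptotic formulas [13] give

$$S_n:=\int_{B_R(0)}J_n^2(|y|)\,dy=\pi\big(R^2J_n'(R)^2+(R^2-n^2)J_n(R)^2\big)=(2+o(1))\sqrt{R^2-n^2}$$

as $R\to\infty$, uniformly for $|n|\le R/2$ (cf. [6, Sect. 3]). Thus $S_n\ge R$ for these $n$ if $R$ is large. By (2.1), the source $f(y)=\sum_n a_nS_n^{-1}i^nJ_n(|y|)e^{in\varphi_y}$ on $B_R(0)$ radiates $u^\infty$. Its squared norm is $\sum_n|a_n|^2/S_n\le\|u^\infty\|_2^2/R$. ∎

For $u^\infty$ as in (a), the estimates (2.2), (2.3), and (2.5) give $W_q(T_ya)\ge(\kappa|y|)^{2/3}/(16R)$ and $W_q(a)\le16R$. Every $q$-center $y$ therefore satisfies $\kappa|y|\le(16R)^3$. This is the bound mentioned in the introduction.

## 3 A weak type uncertainty principle for far field translation

In order to make use of the directivity, we replace (2.2) by an estimate in terms of the maximum of the far field.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $N\ge1$ be real, and let $g$ be a trigonometric polynomial of degree at most $N$ with $\|g\|_\infty\le A$. Let $\lambda:=\kappa|y|>0$ and $b:=T_y\widehat g$. Then*

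$$\|b\|_{\ell^\infty}\le C_0A\max\{(N/\lambda)^{1/2},\,1/N\},\tag{3.1}$$

*and*

$$\sum_{|b_n|>s}|b_n|^2\le2C_0^2\,\frac{NA^3}{\lambda s}\qquad\text{for all }s\ge C_0A/N.\tag{3.2}$$

In particular, for such $s$ at most $2C_0^2(N/\lambda)(A/s)^3$ coefficients exceed $s$ in modulus. This explains the special role of $q=3$. We deduce the theorem from two local estimates.

**Lemma 3.2.** *In the setting of Theorem 3.1, define for $\nu\in\mathbb R$*

$$d_\nu:=\big||\nu|-\lambda\big|,\qquad\omega_N(\nu):=\max\Big\{\frac N{\sqrt{\lambda\max\{N,d_\nu\}}},\ \frac1N\Big\}.$$

*Then, with an absolute constant $C_0$,*

$$|b_n|\le C_0A\,\omega_N(n),\qquad n\in\mathbb Z,\tag{3.3}$$

$$\sum_{|n-\nu|\le N}|b_n|^2\le C_0A^2\,\omega_N(\nu),\qquad\nu\in\mathbb R.\tag{3.4}$$

*Proof.* A rotation changes only the phases of the $b_n$, so we may assume that $\hat x\cdot y=\lambda\sin t$. Fix $\nu$. We may also assume that

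$$\lambda\max\{N,d_\nu\}\le N^4.\tag{3.5}$$

Otherwise there is $N'>N$ for which (3.5) holds with equality. Then $\omega_{N'}(\nu)=1/N'\le\omega_N(\nu)$, and the assertions for $N'$ imply those for $N$.

Let $\phi(t):=\lambda\sin t-\nu t$ and $m:=(N+i\phi')^{-1}$. The function $m$ is periodic, with $|m|\le1/N$ and $|m\phi'|\le1$. Moreover, $|\phi'''|\le\lambda\le N^3$ and

$$(\phi'')^2\le2\lambda(\lambda-\lambda|\cos t|)\le2\lambda(d_\nu+|\phi'|).$$

Together with (3.5) this shows that $|m\phi''|\le2N$. It follows that

$$|m'|\le2N|m|,\qquad|m''|\le|m|^2|\phi'''|+2|m|^3(\phi'')^2\le9N^2|m|.\tag{3.6}$$

With $\zeta:=\nu+iN$ we have $|\zeta^2-\lambda^2|\ge\lambda\max\{N,d_\nu\}$, and hence

$$N^2\|m\|_2^2=N\,\Big|\operatorname{Im}\frac1{2\pi}\int_0^{2\pi}\frac{dt}{\zeta-\lambda\cos t}\Big|\le\frac N{|\zeta^2-\lambda^2|^{1/2}}\le\omega_N(\nu).\tag{3.7}$$

Suppose first that $\nu=n$ is an integer. Since $m(N+\partial_t)e^{i\phi}=e^{i\phi}$, two integrations by parts give

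$$b_n=\frac1{2\pi}\int_0^{2\pi}e^{i\phi}\,(N-\partial_t)\big(m(N-\partial_t)(mg)\big)\,dt.$$

By (3.6) and Bernstein's inequality $\|g^{(j)}\|_\infty\le N^jA$, the integrand is bounded by $CAN^2|m|^2$. Thus (3.3) follows from (3.7).

For real $\nu$ we use the identity

$$M_yg=(N-i\nu+\partial_t)M_y(mg)-M_y\big((mg)'\big).$$

The operator $N-i\nu+\partial_t$ multiplies each Fourier coefficient with $|n-\nu|\le N$ by a number of modulus at most $\sqrt2N$. Consequently,

$$\Big(\sum_{|n-\nu|\le N}|b_n|^2\Big)^{1/2}\le\sqrt2N\|mg\|_2+\|(mg)'\|_2\le5AN\|m\|_2,$$

and (3.7) gives (3.4). ∎

*Proof of Theorem 3.1.* The bound (3.1) is contained in (3.3). If $|b_n|>s\ge C_0A/N$, then (3.3) forces

$$\max\{N,d_n\}<d:=\frac{C_0^2A^2N^2}{\lambda s^2}.$$

We may therefore assume that $d>N$. Since $d\le N^4/\lambda$, this implies $\lambda\le N^3\le d^3$, so that

$$\omega_d(\pm\lambda)=(d/\lambda)^{1/2}=\frac{C_0AN}{\lambda s}.$$

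Every index in the sum in (3.2) is within distance $d$ of $\lambda$ or of $-\lambda$. Applying (3.4) with $d$ in place of $N$ and with $\nu=\pm\lambda$, we obtain (3.2). ∎

## 4 Upper bounds for the localization error

For $1\le D\le R$ we define

$$E_q(R,D):=\begin{cases}(RD)^{3/2},&1\le q<3,\\ (RD)^{3/2}\log(2R/D),&q=3,\\ R^3(D/R)^{q/(q-1)},&3<q<\infty,\\ R^2D,&q=\infty.\end{cases}$$

**Theorem 4.1.** *Let $q\in[1,\infty]\setminus\{2\}$ and $1\le D\le R=\kappa r$. Suppose that $u^\infty$ is admissible for $B_r(z)$ and that $\min\{\mathcal D(u^\infty),R\}\le D$. Then $u^\infty$ has a $q$-center. Every $y$ with $W_q(T_ya)\le W_q(T_za)$, and in particular every $q$-center, satisfies*

$$\kappa|y-z|\le C\,E_q(R,D).\tag{4.1}$$

The choice $D=R$ imposes no restriction on the directivity.

*Proof.* The map $y\mapsto T_ya$ is continuous with values in $\ell^1$, because $u^\infty$ is smooth. The existence of a $q$-center will thus follow from (4.1). In view of (2.3) and (2.5), it suffices to prove (4.1) for all $y\ne0$ with $W_q(T_ya)\le16R$. By (2.3) the case $q<2$ reduces to $q=5/2$, and so we assume that $q>2$.

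We normalize $\|a\|_{\ell^2}=1$ and put $\lambda:=|y|$. Then $\|T_ya\|_{\ell^q}\ge(16R)^{1/q-1/2}$. The hypothesis and (2.5) give $\|u^\infty\|_\infty\le4\sqrt D$.

Let $N:=C_1R$ with $C_1\ge4$, let $g:=\sum_{|n|\le N}a_ne^{int}$, and let $b:=T_y\widehat g$. By (2.5) we have $\|g\|_\infty\le A:=5\sqrt D$ and $\|T_ya-b\|_{\ell^q}\le\|a-\widehat g\|_{\ell^2}\le6e^{-N/2}$. We set

$$s_0:=\frac{5C_0}{C_1\sqrt R}\ \ge\ \frac{C_0A}N,\qquad s_1:=C_0A\Big(\frac N\lambda\Big)^{1/2},$$

and we fix $C_1$, depending only on $q$, so large that

$$\|b\|_{\ell^q}\ge\tfrac12(16R)^{1/q-1/2}\ge2s_0^{1-2/q}.\tag{4.2}$$

Since $\|b\|_{\ell^2}\le1$, we have $\|b\|_{\ell^q}\le\|b\|_{\ell^\infty}^{1-2/q}$. Hence (4.2) and (3.1) imply that $s_0<\|b\|_{\ell^\infty}\le s_1$. The inequality $s_0<s_1$ gives $\lambda\le CR^2D$, which settles the case $q=\infty$.

For finite $q$ we use (3.2) to obtain

$$\|b\|_{\ell^q}^q=(q-2)\int_0^{s_1}s^{q-3}\sum_{|b_n|>s}|b_n|^2\,ds\le s_0^{q-2}+C\frac{NA^3}\lambda\int_{s_0}^{s_1}s^{q-4}\,ds.$$

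By (4.2) the term $s_0^{q-2}$ can be absorbed on the left, and we arrive at

$$\lambda\le CR^{q/2}D^{3/2}\int_{s_0}^{s_1}s^{q-4}\,ds.$$

If $q<3$, the integral is at most $CR^{(3-q)/2}$, and thus $\lambda\le C(RD)^{3/2}$.

If $q=3$, the integral is at most $\frac12\log(CR^2D/\lambda)$. Either $\lambda\le(RD)^{3/2}$, or this is at most $C\log(2R/D)$. In both cases (4.1) holds.

If $q>3$, the integral is at most $C(RD/\lambda)^{(q-3)/2}$. Then $\lambda^{q-1}\le CR^{2q-3}D^q$, which is (4.1). ∎

## 5 Far fields with distant narrow box centers

We now show that Theorem 4.1 cannot be improved for any finite $q$.

**Theorem 5.1.** *Let $q\in[1,\infty]\setminus\{2\}$ and $D_0>1$. There are $c,R_0>0$ such that the following holds whenever $R=\kappa r\ge R_0$ and $D_0\le D\le R$. There is a far field $u^\infty$, admissible for $B_r(z)$ and with $\mathcal D(u^\infty)\le D$, all of whose $q$-centers $\widetilde z$ satisfy*

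$$\kappa|\widetilde z-z|\ge\begin{cases}c\,E_q(R,D),&q<\infty,\\ c\,E_\infty(R,D)/\log(2R/D),&q=\infty.\end{cases}$$

*Moreover, $M_zu^\infty$ is a trigonometric polynomial of degree at most $R/2$.*

By Lemma 2.1(b), these far fields need none of the exponentially large power permitted by (2.4). We first describe them, and then estimate their widths in two lemmas.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2>1/D_0$. With a small constant $\gamma=\gamma(D_0)>0$ to be chosen below, let

$$N:=\lfloor\gamma R\rfloor,\qquad\theta:=2\pi D_0/D\le2\pi,\qquad L:=N\theta.$$

Thus $L$ is comparable to $R/D$. For now we assume that $L$ is large. For an integer $K$ with $L^{1/3}\le K\le L$ we put

$$\lambda:=\frac{NK}{\theta^2}=\frac{KL}{\theta^3},\qquad y:=(0,\lambda),\qquad t_k:=\theta\sqrt{k/K}.$$

The intervals $I_k:=(t_{k-1},t_k)$, $1\le k\le K$, have lengths $h_k$ with

$$\frac\theta{2\sqrt{kK}}\le h_k\le\frac\theta{\sqrt{kK}},\qquad\frac1{h_k}\le2N,\qquad\lambda h_k^2\le N.\tag{5.1}$$

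Let $\sigma_k\in\{-1,1\}$ and $j_k\in\{1,\dots,N\}$ be independent and uniformly distributed, and let $n_k:=\lfloor\lambda\cos t_k\rfloor+j_k$. On $[0,2\pi]$ we define

$$\chi_k(t):=\chi\Big(\frac{t-t_{k-1}}{h_k}\Big),\qquad\psi_k:=\sigma_k\chi_ke^{in_kt},\qquad g_k:=e^{-i\lambda\sin t}\psi_k,\qquad g:=\sum_{k=1}^Kg_k.$$

Then $M_yg_k=\psi_k$. On $I_k$ we have $\lambda|\cos t-\cos t_k|\le\lambda(t_k^2-t_{k-1}^2)/2=N/2$. Together with (5.1) this gives $|g'|\le CN$. Also, $|g|\le1$, and $g$ is supported in $[0,\theta]$.

Let $F$ be a Jackson kernel of degree at most $R/2$, so that $F\ge0$, $\|F\|_1=1$, and $\int_{-\pi}^\pi|\tau|F(\tau)\,d\tau\le C/R$. Convolution with respect to $d\tau/2\pi$ then satisfies

$$\|F*G-G\|_p\le CR^{-1}\|G'\|_p\tag{5.2}$$

for smooth periodic $G$. Our far field is $u^\infty:=F*g$, with coefficients $a$.

We have $\|u^\infty\|_\infty\le1$ and $\|u^\infty-g\|_p\le C\gamma\theta^{1/p}$. Since $\|g\|_2^2=\frac\theta{2\pi}\int\chi^2$, we can fix $\gamma$ so small that

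$$\|u^\infty\|_2^2\ge\frac\theta{2\pi D_0}=\frac1D,\qquad\|u^\infty-g\|_\infty\le\frac1{2D_0}.\tag{5.3}$$

Thus $\mathcal D(u^\infty)\le D$, and $u^\infty$ is admissible by Lemma 2.1(b).

If $w_\tau$ denotes $w\in\mathbb R^2$ rotated by the angle $-\tau$, then $M_w(g(\cdot-\tau))$ is a translate of $M_{w_\tau}g$. Therefore

$$\|T_wa\|_{\ell^p}\le\frac1{2\pi}\int_{-\pi}^\pi F(\tau)\,\|T_{w_\tau}\widehat g\|_{\ell^p}\,d\tau,\qquad1\le p\le\infty.\tag{5.4}$$

The first lemma says that the box is narrow at the distant point $y$.

**Lemma 5.2.** *For every choice of the $\sigma_k$ and $j_k$, and for $2<q<\infty$,*

$$\|T_ya\|_{\ell^1}\le CK,\qquad\|T_ya\|_{\ell^q}^q\ge c\sum_{k=1}^Kh_k^{q-1},\qquad\|T_ya\|_{\ell^\infty}\ge ch_1.$$

*Proof.* Let $\phi$ be real and smooth on $\overline{I_k}$, and let $G:=\chi_ke^{i\phi}$. Subtracting an integer multiple of $t$ from $\phi$ only shifts $\widehat G$, so we may assume that $|\phi'|\le1+h_k\sup|\phi''|$. The Carlson–Beurling inequality $\|\widehat G\|_{\ell^1}\le\|G\|_1+C\|G\|_2^{1/2}\|G'\|_2^{1/2}$ then gives

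$$\|\widehat G\|_{\ell^1}\le C\big(1+h_k^2\sup|\phi''|\big)^{1/2}.\tag{5.5}$$

In particular, $\|\widehat{\psi_k}\|_{\ell^1}\le C$.

The phase of $M_{y_\tau}g_k=\psi_ke^{i\lambda(\sin(t+\tau)-\sin t)}$ has second derivative at most $\lambda|\tau|$ in modulus. By (5.1) and (5.5), it follows that $\|T_{y_\tau}\widehat g\|_{\ell^1}\le CK(1+N|\tau|)$. Inserting this into (5.4) proves the first assertion.

For a bounded sequence $b$ let $(Sb)_k:=\langle b,\widehat{\psi_k}\rangle$. Then $|(Sb)_k|\le C\|b\|_{\ell^\infty}$. The $\psi_k$ are orthogonal and $\|\psi_k\|_2^2\le h_k$, so Bessel's inequality gives $\sum_k|(Sb)_k|^2/h_k\le\|b\|_{\ell^2}^2$. The Riesz–Thorin theorem, for the measure with masses $1/h_k$, yields

$$\sum_k|(Sb)_k|^q/h_k\le C\|b\|_{\ell^q}^q.$$

For $b=T_ya$ we find from (5.3) that

$$|(Sb)_k|=|\langle u^\infty,g_k\rangle|\ge\|g_k\|_2^2-\frac{\|g_k\|_1}{2D_0}\ge\frac{h_k}{4\pi D_0}.$$

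The other two assertions follow. ∎

The second lemma says that the box can be made wide throughout the ball $|w|\le\lambda/2$. We write

$$\beta_p:=(p/L)^{1/2}+p\,(KL)^{-1/3}\quad\text{for }2<p<\infty,\qquad\beta_\infty:=\beta_{\log L}.$$

**Lemma 5.3.** *Let $2<p\le\infty$, and let $L$ be sufficiently large in terms of $p$ and $D_0$. Then there is a choice of the $\sigma_k$ and $j_k$ such that*

$$\sup_{|w|\le\lambda/2}\|T_wa\|_{\ell^p}\le C\mu_p,\qquad\text{where }\mu_p:=\theta^{1-1/p}\beta_p^{1-2/p}.$$

*Proof.* By (5.4) it is enough to prove this with $\widehat g$ in place of $a$. Let $Z_p(w):=\|T_w\widehat g\|_{\ell^p}$. The constants $C$ and $c$ in this proof do not depend on $p$.

*Step 1: Reduction to finitely many origins.* We construct a deterministic set $\mathcal N$ of at most $CL^8$ points in the ball $|w|\le\lambda/2$ such that

$$\sup_{|w|\le\lambda/2}Z_p(w)\le\max_{w\in\mathcal N}Z_p(w)+C\theta^{1-1/p}L^{1/p-1/2}.\tag{5.6}$$

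The last term is at most $C\mu_p$.

Suppose first that $w=(w_1,w_2)$ satisfies $|w_1|>L^3/\theta^2$. Since $|w_1|\le\lambda\le L^2/\theta^3$, we have $\theta<1/L$ and $\lambda\theta\le|w_1|/L$. The second derivative of $w_1\cos t+(w_2-\lambda)\sin t$ therefore has modulus at least $|w_1|/2$ on $[0,\theta]$. Van der Corput's lemma [12, p. 334], applied on each $I_k$, gives

$$Z_\infty(w)\le CK|w_1|^{-1/2}\le C\theta L^{-1/2}.$$

As $\|g\|_2^2\le\theta$, Hölder's inequality bounds $Z_p(w)$ by the last term in (5.6).

To each of the remaining $w$ we assign the point

$$(\theta^2w_1,\ \theta^3w_2,\ w_2-\lfloor w_2\rfloor)\in[-L^3,L^3]\times[-L^2,L^2]\times[0,1].$$

We cover this box by at most $CL^8$ cubes of side $1/L$, and let $\mathcal N$ contain one $w$ for each cube that is met. If $w$ and $w'$ belong to the same cube and $v:=w-w'$, then on $[0,\theta]$

$$v\cdot\hat x=v_1+v_2t+v_1(\cos t-1)+v_2(\sin t-t)=v_1+jt+O(1/L)$$

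for some integer $j$. Multiplication by $e^{i(v_1+jt)}$ preserves the $\ell^p$ norm of the Fourier coefficients. The Hausdorff–Young inequality thus gives $|Z_p(w)-Z_p(w')|\le C\theta^{1-1/p}/L$, and (5.6) follows.

*Step 2: Moments at a fixed origin.* Let $p<\infty$ and $|w|\le\lambda/2$. The random sequences $X_k:=T_w\widehat{g_k}=T_{w-y}\widehat{\psi_k}$ are independent and centered, and they are pairwise orthogonal in every realization. They satisfy

$$\|X_k\|_{\ell^2}^2\le h_k,\qquad\|X_k\|_{\ell^\infty}\le C\lambda^{-1/3}=C\theta(KL)^{-1/3},\qquad\mathbb E|X_{k,n}|^2\le h_k/N.\tag{5.7}$$

The second bound follows from (2.2), (5.5), and $|w-y|\ge\lambda/2$. The third holds because, up to its sign, $X_k$ is a fixed sequence shifted by $j_k$. The variances $v_n:=\sum_k\mathbb E|X_{k,n}|^2$ consequently obey

$$v_n\le\theta/N=\theta^2/L,\qquad\sum_nv_n\le\theta.\tag{5.8}$$

We use Rosenthal's inequality in the following form [11]. For independent centered complex random variables $Y_k$ and $p\ge2$,

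$$\mathbb E\Big|\sum_kY_k\Big|^p\le C^p\Big(p^{p/2}\Big(\sum_k\mathbb E|Y_k|^2\Big)^{p/2}+p^p\sum_k\mathbb E|Y_k|^p\Big),$$

with an absolute constant $C$. We apply it to $Y_k=X_{k,n}$ and sum over $n$. Using (5.7), (5.8), and $p^2\le4^p$, we obtain

$$\mathbb E\,Z_p(w)^p\le C^p\theta^{p-1}\big(p^{p/2}L^{-(p-2)/2}+p^p(KL)^{-(p-2)/3}\big)\le(C\mu_p)^p.\tag{5.9}$$

*Step 3: Finite $p$.* Let $p'$ be the conjugate exponent. Suppose that $U>0$ satisfies

$$\|X_k\|_{\ell^p}\le U\quad\text{for all }k,\qquad\mathbb E\Big|\sum_k\langle\xi,X_k\rangle\Big|^2\le U^2\quad\text{for }\|\xi\|_{\ell^{p'}}\le1.\tag{5.10}$$

Write $Z_p(w)$ as the supremum of $\sum_k\operatorname{Re}\langle\xi,X_k\rangle$ over a countable dense set of such $\xi$. Talagrand's inequality, in the version of Klein and Rio [9, Thm. 1.1(c)], then states that

$$\mathbb P\big(Z_p(w)\ge\mathbb EZ_p(w)+x\big)\le\exp\Big(-\frac{x^2}{4U\,\mathbb EZ_p(w)+2U^2+3Ux}\Big),\qquad x>0.\tag{5.11}$$

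We claim that (5.10) holds with

$$U=Ch_1^{1/p}(\theta\beta_p)^{1-2/p}=CK^{-1/(2p)}\mu_p.$$

The first condition follows from (5.7) and $h_k\le h_1$. For the second, consider the linear map $\xi\mapsto\sum_k\langle\xi,X_k\rangle$ with values in $L^2(\mathbb P)$. By independence and Bessel's inequality, its norm on $\ell^2$ is at most $h_1^{1/2}$. By (5.8), its norm on $\ell^1$ is at most $\theta L^{-1/2}\le\theta\beta_p$. The Riesz–Thorin theorem proves the claim.

Taking $x=\mu_p$ in (5.11) and using (5.9), we conclude that

$$\mathbb P\big(Z_p(w)>C\mu_p\big)\le\exp(-cK^{1/(2p)})\le\exp(-cL^{1/(6p)}).$$

For large $L$ the sum of these probabilities over $w\in\mathcal N$ is less than one. With (5.6) this proves the lemma for $p<\infty$.

*Step 4: The maximum norm.* We use (5.9) with $p=\log L$. There is a realization with $\sum_{w\in\mathcal N}Z_p(w)^p\le CL^8(C\mu_p)^p$. Since $\beta_p^{-2/p}\le L^{1/p}=e$, it satisfies

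$$\max_{w\in\mathcal N}Z_p(w)\le C\theta^{1-1/p}\beta_\infty.$$

Choose a periodic function $\eta$ that equals one on $[0,\theta]$, with $\|\widehat\eta\|_{\ell^1}\le C$ and $\|\widehat\eta\|_{\ell^\infty}\le C\theta$. A rescaled bump function will do if $\theta\le1$, and $\eta=1$ otherwise. Since $T_w\widehat g=\widehat\eta*T_w\widehat g$, we have

$$Z_\infty(w)\le\|\widehat\eta\|_{\ell^{p'}}Z_p(w)\le C\theta^{1/p}Z_p(w).$$

Thus $Z_\infty(w)\le C\theta\beta_\infty$ on $\mathcal N$. An application of (5.6) with the exponent $\infty$ finishes the proof. ∎

*Proof of Theorem 5.1.* For a small $\varepsilon\in(0,1)$ we take $K:=\lfloor\varepsilon\Gamma\rfloor$, where

$$\Gamma:=\begin{cases}L^{1/2},&q<3,\\ L^{1/2}\log L,&q=3,\\ L^{(q-2)/(q-1)},&3<q<\infty,\\ L/\log L,&q=\infty.\end{cases}$$

If $L$ is large in terms of $\varepsilon$, then $L^{1/3}\le K\le L$ and $K\ge\varepsilon L^{1/2}/2$. Hence $\beta_p\le Cp\,\varepsilon^{-1/3}L^{-1/2}$ for finite $p$. We show that, for small $\varepsilon$ and a suitable realization,

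$$W_q(T_ya)<W_q(T_wa)\qquad\text{for all }|w|\le\lambda/2.\tag{5.12}$$

In the following three cases the constants do not depend on $\varepsilon$.

If $q<2$, we use Lemma 5.3 with $p=4$. Together with (2.3), (5.3), and Lemma 5.2 it gives

$$W_q(T_ya)\le W_1(T_ya)\le C\varepsilon^2L/\theta,\qquad W_q(T_wa)\ge W_4(T_wa)\ge c\,\varepsilon^{2/3}L/\theta.$$

If $2<q<\infty$, then (5.1) shows that

$$\sum_{k=1}^Kh_k^{q-1}\ge c\,\theta^{q-1}\begin{cases}K^{2-q},&q<3,\\ K^{-1}\log K,&q=3,\\ K^{-(q-1)/2},&q>3.\end{cases}$$

We insert the value of $K$, and apply Lemma 5.2 and Lemma 5.3 with $p=q$. This yields

$$\|T_ya\|_{\ell^q}^q\ge c\,\theta^{q-1}(\varepsilon L)^{-(q-2)/2},\qquad\|T_wa\|_{\ell^q}^q\le C\theta^{q-1}(\varepsilon^{2/3}L)^{-(q-2)/2}.$$

If $q=\infty$, then $(KL)^{-1/3}\log L\le L^{-1/2}$ for large $L$, and the two lemmas give

$$\|T_ya\|_{\ell^\infty}\ge c\,\theta\Big(\frac{\log L}{\varepsilon L}\Big)^{1/2},\qquad\|T_wa\|_{\ell^\infty}\le C\theta\Big(\frac{\log L}L\Big)^{1/2}.$$

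In each case (5.12) holds once $\varepsilon=\varepsilon(q,D_0)$ is fixed small enough. Every $q$-center then satisfies

$$|\widetilde z|>\frac\lambda2=\frac{NK}{2\theta^2}\ge cRD^2\,\Gamma.$$

Since $L$ is comparable to $R/D$, this is the asserted bound.

The argument applies whenever $R/D\ge\Lambda$, for some $\Lambda=\Lambda(q,D_0)$. If $R/D<\Lambda$, we use the far field constructed for the smaller directivity $R/\Lambda$, which is at least $D_0$ for large $R$. Its $q$-centers satisfy $|\widetilde z|\ge cR^3$. This suffices because $E_q(R,D)\le CR^3$. ∎

**Remark 5.4.** In [5] the search is confined to a ball around the current origin. Theorem 4.1 applies to every search region that contains $z$. By (5.12), the conclusion of Theorem 5.1 holds for every search region that contains $z+y/\kappa$. If the source is placed at $z=-y/\kappa$, that point is the current origin itself. Confining the search therefore does not remove the examples.

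The examples also bear on far field splitting by unweighted basis pursuit [5, (4.4)]. For two components with centers $0$ and $y$, and coefficients $a^{(1)}$ and $a^{(2)}$ relative to these centers, this is the problem

$$\text{minimize }\|b^{(1)}\|_{\ell^1}+\|b^{(2)}\|_{\ell^1}\quad\text{subject to}\quad b^{(1)}+T_y^*b^{(2)}=a^{(1)}+T_y^*a^{(2)}.\tag{5.13}$$

By [6, Thm. 6.1], it recovers components with $O(R)$ nonzero coefficients if $\kappa|y|\ge CR^3$. The exponent three cannot be lowered, even for almost omnidirectional sources.

**Corollary 5.5.** *Let $D_0>1$, and let $R$ be sufficiently large. There are a point $y$ with $\kappa|y|\ge cR^3$ and a trigonometric polynomial of degree at most $R/2$ and directivity at most $D_0$ whose coefficients $a^{(1)}$ have the following property. For no $a^{(2)}\in\ell^1$ does the pair $(a^{(1)},a^{(2)})$ solve (5.13).*

*Proof.* Theorem 5.1 with $q=1$ and $D=R$ provides $a$ and $y$ with $|y|\ge cR^3$ and $\|T_ya\|_{\ell^1}<\|a\|_{\ell^1}$. Let $d$ be a sequence supported at $n=0$ with $|a_0+d_0|=|a_0|+|d_0|$, and put $a^{(1)}:=a+d$. The corresponding directivity tends to one as $|d_0|\to\infty$. The pair $(d,\,a^{(2)}+T_ya)$ satisfies the constraint in (5.13), and its cost is strictly smaller than that of $(a^{(1)},a^{(2)})$. ∎

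## 6 Typical far fields and an optimal criterion

The far fields of Section 5 are rare among all trigonometric polynomials of the same degree.

**Proposition 6.1.** *Let $q\in[1,\infty)\setminus\{2\}$ and $p:=\max\{q,4\}$. Suppose that the Fourier coefficients of $M_zu^\infty$ are independent standard complex Gaussian variables for $|n|\le R/2$, and zero otherwise. If $R$ is sufficiently large, then with probability at least $1-\exp(-cR^{2/p})$ all $q$-centers of $u^\infty$ lie in $B_{Cr}(z)$.*

*Proof.* Let $N:=\lfloor R/2\rfloor$. By Lemma 2.1(b) and Theorem 4.1, every $q$-center satisfies $|\widetilde z|\le CR^3$. By (2.3) it also satisfies $W_p(T_{\widetilde z}a)\le W_1(a)\le3N$. Outside an event of probability $e^{-cN}$ we have $N\le\|a\|_{\ell^2}^2\le4N$, and then

$$\|T_{\widetilde z}a\|_{\ell^p}\ge N^{1/p}/2.\tag{6.1}$$

Now fix $w$ with $|w|\ge\Lambda N$. The entries of $T_wa$ are Gaussian with variances $v_n=\sum_{|j-n|\le N}J_j^2(|w|)$, whose sum is $2N+1$. The estimate (3.4) for $g=1$ gives $v_n\le C_0\max\{\Lambda^{-1/2},1/N\}$. If $\Lambda=\Lambda(q)$ and $N$ are large, we therefore have

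$$\mathbb E\|T_wa\|_{\ell^p}\le C\Big(\sum_nv_n^{p/2}\Big)^{1/p}\le N^{1/p}/8.$$

The map $a\mapsto\|T_wa\|_{\ell^p}$ is 1-Lipschitz on $\ell^2$. By Gaussian concentration [2, Thm. 5.6], it exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Hence $\|T_wa\|_{\ell^p}\le N^{1/p}/4$ outside an event of probability $\exp(-cN^{2/p})$.

We apply this to the $O(R^8)$ points of a $1/N$-net of the annulus $\Lambda N\le|w|\le CR^3$. Since $\|T_wa-T_{w'}a\|_{\ell^p}\le|w-w'|\,\|a\|_{\ell^2}$, with the stated probability no point of the annulus satisfies (6.1). ∎

A better worst case error is obtained by taking the indices of the coefficients into account. Given possibly noisy coefficients $a^\delta$, let

$$N^\delta(y):=\min\Big\{N\in\mathbb N_0\ \Big|\ \sum_{|n|\le N}|(T_ya^\delta)_n|^2\ge\tfrac12\|a^\delta\|_{\ell^2}^2\Big\}.$$

Up to the factor $\kappa$, this is the radius estimate [5, (2.17)] with threshold $1/2$. In [5] it is evaluated after the center has been chosen. We use it to choose the center instead, in the spirit of the criteria in [1] that favor low orders.

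**Theorem 6.2.** *(a) Let $u^\infty$ and $D$ be as in Theorem 4.1, and suppose that $\|a^\delta-a\|_{\ell^2}\le\frac1{10}\|a\|_{\ell^2}$. Then every minimizer $y$ of $N^\delta$ satisfies $|y-z|\le CrD$, with an absolute constant $C$.*

*(b) Let $\delta>0$ and $D_0>1$. There are $c,R_0>0$, depending on $\delta$ and $D_0$, with the following property. For $R\ge R_0$ and $D_0\le D\le R$ there are far fields $u_1^\infty$ and $u_2^\infty$ of directivity at most $D$, admissible for balls $B_r(z_1)$ and $B_r(z_2)$, such that*

$$|z_1-z_2|\ge crD,\qquad\|u_1^\infty-u_2^\infty\|_2\le\delta\|u_2^\infty\|_2.$$

*Consequently, no method can locate the center of the ball with worst case error less than $crD/2$ from data with relative error $\delta$.*

*Proof.* For (a) we normalize $\|a\|_{\ell^2}=1$. Let $g$ be the partial Fourier sum of $u^\infty$ of order $N:=\lceil C_1R\rceil$, where $C_1$ is a large absolute constant. By (2.5), we have $\|g\|_\infty^2\le25D$ and $\|a^\delta-\widehat g\|_{\ell^2}\le1/5$. Since $\|a^\delta\|_{\ell^2}\ge9/10$, it follows that $N^\delta(y)\le N^\delta(0)\le N$. Therefore

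$$\Big(\sum_{|n|\le N}|(T_y\widehat g)_n|^2\Big)^{1/2}\ge\frac9{10\sqrt2}-\frac15\ge\frac25.$$

If $y\neq0$, then (3.4) with $\nu=0$ gives

$$\frac4{25}\le25C_0D\max\Big\{\frac N{|y|},\frac1N\Big\}.$$

As $D/N\le1/C_1$, for large $C_1$ the maximum must be attained by its first entry. Thus $|y|\le CRD$.

For (b) let $\chi$, $\theta$, and $F$ be as in Section 5. Let $\varepsilon>0$ be small, and assume first that $D\le\varepsilon R$. We put $G(t):=\chi(t/\theta)$ on $[0,2\pi]$, $z_1:=0$, $z_2:=(\varepsilon RD,0)$, and

$$u_j^\infty:=M_{-z_j}\big(F*M_{z_j}G\big),\qquad j=1,2.$$

These far fields are bounded by one. Since $|\sin t|\le\theta$ on the support of $G$, the estimate (5.2) shows that

$$\|u_j^\infty-G\|_2\le CR^{-1}\big(\theta^{-1}+|z_2|\theta\big)\|G\|_2\le C\varepsilon\|G\|_2.$$

We also have $\|G\|_2^2=(D_0/D)\int\chi^2$, where $D_0\int\chi^2>1$. If $\varepsilon=\varepsilon(\delta,D_0)$ is small, then $\|u_j^\infty\|_2^2\ge1/D$ and $\|u_1^\infty-u_2^\infty\|_2\le\delta\|u_2^\infty\|_2$. Both far fields thus have directivity at most $D$, and they are admissible by Lemma 2.1(b). If $D>\varepsilon R$, we use the pair constructed for the directivity $\varepsilon R$. The last assertion holds because the data $u_1^\infty$ are consistent with both balls. ∎

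## Conclusions

For planar sources that satisfy the power bound (2.4), we have found the order of the worst case error of the narrow box principle for every finite $q\ne2$, for large $R$ and directivity bounds $D_0\le D\le R$. All exponents below three give the same order, and larger exponents are worse when $R/D$ is large. In units of $1/\kappa$, the best order that the principle attains is $(RD)^{3/2}$. Minimizing the half-power bandwidth attains $RD$, even with ten percent noise.

For $q=\infty$ we have not removed the factor $\log(2R/D)$ between the upper and lower bounds. Our lower bounds concern general sources. They do not decide how the principle behaves for the far fields of a fixed obstacle, such as those in the experiments of [5].
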